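# The Sampling Error of the History Sensitive Cascade Model Does Not Grow with the Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of vertices active at time $t$ in the history sensitive cascade model on an arbitrary finite directed graph. Let $\sigma$ be its mean and $M$ the largest influence of a single vertex. We prove that its variance is at most $76M\sigma$, and that it satisfies the corresponding Bernstein inequality with an absolute constant. Earlier bounds lose a factor of $t$, which is unavoidable in the independent cascade model.

It follows that the plain average of $O(\epsilon^{-2}(k\ln(en/k)+\ln(1/\delta)))$ simulations, with probability $1-\delta$, estimates the influence of every set of at most $k$ of the $n$ vertices to within $\epsilon$ times the optimum. Finally, for $t\ge2$, $n\ge200k$ and small $\epsilon,\delta$, we construct networks on which every estimator that is not told the edge weights needs this many simulations, up to a constant factor.

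## 1 Introduction

The influence of a set of nodes in a network is usually measured by running a random cascade several times and averaging. This can be unreliable. If every node gets one chance to activate each neighbor, a cascade may die out in nearly all runs and owe its mean to a few very large ones.

Tsikhanovich and Smilyanov [TS09] study the History Sensitive Cascade Model (HSCM), in which active nodes try again at every time step. They estimate influence by simulation, and in their Section 6.1.2 they ask how the accuracy of the greedy algorithm depends on the number of samples. We take up the underlying question:

- How much can the size of a history sensitive cascade fluctuate, and how far can the number of simulations be reduced?

The natural unit of fluctuation is $M$, the largest expected size at time $t$ of a cascade started from one vertex. Known arguments charge a variance of $M\sigma$ to each of the $t$ steps, where $\sigma$ is the mean size of the cascade. For cascades without repeated attempts this is the right order.

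We show that in the HSCM all the steps together contribute only $O(M\sigma)$, for every graph and all edge weights (Theorem 1), and that the tails are exponential on the scale $M$ (Theorem 2). The reason is that a vertex which matters at time $s$ would have had $s$ spare steps had it been the seed. Repeated attempts turn those steps into influence, and influence is capped by $M$.

This gives a bound on the number of simulations that does not involve $t$ (Theorem 3). When the weights are unknown, and in the parameter range given in the abstract, the bound is optimal up to a constant factor for two tasks: estimating all influences, and choosing one seed (Theorem 4). The constant in Theorems 2 and 3 is large, and we have not optimized it.

## 2 Related Works

In the *Independent Cascade Model* (ICM) each edge is tried once. Kempe, Kleinberg and Tardos [KKT03] proposed running the greedy algorithm on simulation averages. Sadeh, Cohen and Kaplan [SCK20, Theorem 4.1] proved the variance bound $tM\sigma$ for a class of models containing the ICM. They also showed, using a binary tree with weights $1/2$, that the factor $t$ is necessary. Spaeh, Haris, Ene and Nguyen [SHEN26, Theorem 3.10] proved a corresponding tail bound for the ICM. It shows that averaging $O(tk\epsilon^{-2}\ln(n/\delta))$ simulations suffices for all sets of at most $k$ seeds.

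The *History Sensitive Cascade Model* [Zha09] [TS09] is an ICM on $t+1$ layers of copies of the vertices, in which only the last layer is counted. The bound of [SCK20] therefore applies to it, and it is the best variance bound of this form that we know of. We remove the factor $t$ from both the variance bound and the sample bound.

*Reverse sampling* [BBCL14] selects seeds quickly when the weights are known, and we make no claim about running time. As noted in [SCK20], one can also avoid the factor $t$ in seed selection by taking simulations apart and reassembling their individual coin flips into reverse samples. That method says nothing about the distribution of cascade sizes. Our upper bounds concern this distribution and the plain average used in [TS09].

Our proofs borrow two ideas. Martingale variance bounds for growing random sets appear in Aldous [Ald16]. Applying Cauchy–Schwarz against a denser copy of the randomness comes from the study of noise sensitivity, in particular Lifshitz's directed noise argument (see [KLLM19, Section 6]); it is also close in spirit to [SS10]. Here the denser copy is built from spare time steps and combined with a random time shift, which makes the contributions of all time scales summable.

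## 3 Problem Definitions

**Definition 1. History Sensitive Cascade Model.** Let $G=(V,E)$ be a directed graph with $n$ vertices and weights $w:E\to[0,1]$. A *round* consists of independent *coins*, one for each edge $e$. The coin is *open* (value 1) with probability $w(e)$ and otherwise *closed* (value 0). Given $S\subseteq V$ and independent rounds $1,\dots,t$, put $A_0=S$ and
$$A_s=A_{s-1}\cup\{v:\text{ some edge }(u,v)\text{ with }u\in A_{s-1}\text{ is open in round }s\}.$$

**Definition 2. Influence.** Let $R(S,t)=|A_t|$ and $\sigma(S,t)=\mathbb E R(S,t)$. For $1\le k\le n$, put
$$M=\max_{v\in V}\sigma(\{v\},t),\qquad \mathrm{OPT}=\max_{|S|\le k}\sigma(S,t)\ge M .$$

**Definition 3. Influence Estimation Problem.** A *simulation* is one outcome of the $t$ rounds. Given $N$ independent simulations, output a function $\hat\sigma$ such that, with probability at least $1-\delta$,
$$|\hat\sigma(S)-\sigma(S,t)|\le\epsilon\,\mathrm{OPT}\quad\text{for all }|S|\le k .$$

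## 4 Solutions

Fix $S$ and $t\ge1$, and write $R=R(S,t)$ and $\sigma=\sigma(S,t)$.

### 4.1 Revealing the Coins

We work with one target vertex $y$ at a time. Its *age* $a$ is the number of times $s\in\{0,\dots,t\}$ with $y\in A_s$. We regard $f=\mathbf 1[a\ge1]$ and $\mathbf 1_b=\mathbf 1[a=b]$ as functions of the age. Thus $R$ is the sum of $f$ over all targets.

Number the coins $\omega_1,\omega_2,\dots$ round by round. Let $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on the coins before $i$. If coin $i$ belongs to the edge $e=(u,v)$, put $w_i=w(e)$ and $\nu_i=w_i(1-w_i)$. Let $F_i$ be the probability that a cascade started from $\{v\}$ activates $y$ within $t$ rounds. Then
$$\sum_y F_i\le M. \tag{1}$$

Let $a^0\le a^1$ be the ages obtained by setting coin $i$ to 0 and to 1. For a function $\Phi$ of the age, put $\nabla_i\Phi=\Phi(a^1)-\Phi(a^0)$. Then
$$\mathbb E_{i+1}\Phi-\mathbb E_i\Phi=(\omega_i-w_i)\,\mathbb E_i\nabla_i\Phi,\qquad \mathbb P_i(a^1>a^0)\le F_i. \tag{2}$$

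Divide the rounds into consecutive *blocks* $j=0,1,\dots$ of lengths $m_j=2^{\lfloor j/2\rfloor}$, that is, $1,1,2,2,4,4,\dots$. The last block is cut off at $t$ but keeps its value of $m_j$. Every round $s$ of block $j$ satisfies
$$s\ge 2m_j-1. \tag{3}$$

Generate each coin $\omega_h$ by drawing two independent copies $\omega'_h,\omega''_h$ and choosing one of them with a fair bit. Fix a block, and let $i$ be one of its coins or the position just after its last coin. Define two $\sigma$-fields:

- $\mathcal H_i$ is generated by the coins before $i$ and the pairs $(\omega'_h,\omega''_h)$ for the coins $h\ge i$ of the block.
- $\mathcal G_i$ is generated by $\mathcal H_i$ and all the coins after the block.

For $\mathcal K\in\{\mathcal G,\mathcal H\}$, put
$$\Psi_i(\Phi,\mathcal K)=\mathbb E_i\big[\mathbb E[\Phi\mid\mathcal K_i]^2\big],\qquad \Gamma_i(\Phi,\mathcal K)=\mathbb E_i\big[\mathbb E[\nabla_i\Phi\mid\mathcal K_{i+1}]^2\big].$$
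Jensen's inequality gives $\Psi_i\ge(\mathbb E_i\Phi)^2$. At the position $i$ just after the block,
$$\Psi_i(\Phi,\mathcal G)=\mathbb E_i[\Phi^2],\qquad \Psi_i(\Phi,\mathcal H)=(\mathbb E_i\Phi)^2. \tag{4}$$

**Lemma 1.** *For every coin $i$ of the block, $\mathbb E_i\Psi_{i+1}-\Psi_i=\nu_i\Gamma_i/2$.*

*Proof.* Let $U_x=\mathbb E[\Phi(a^x)\mid\mathcal K_{i+1}]$ for $x=0,1$. These do not depend on coin $i$ or its two copies. We have $\mathbb E[\Phi\mid\mathcal K_{i+1}]=U_{\omega_i}$ and $\mathbb E[\Phi\mid\mathcal K_i]=(U_{\omega'_i}+U_{\omega''_i})/2$. The difference of their second moments is
$$\tfrac14\mathbb E_i(U_{\omega'_i}-U_{\omega''_i})^2=\tfrac14\cdot2\nu_i\,\mathbb E_i(U_1-U_0)^2 .\qquad\square$$

### 4.2 Using the Spare Rounds

**Lemma 2.** *Let coin $i$ lie in block $j$, and put $m=m_j$. Let $\varphi$ be a nondecreasing function of the age with values in $[0,\bar\varphi]$. For every $\bar b\ge1$,*
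$$\mathbb E_i\big[\nabla_i\varphi;\ a^1\le\bar b\big]\le\bar\varphi\sqrt{\frac{F_i}{m}}\sum_{1\le b\le\bar b}\sqrt{\Gamma_i(\mathbf 1_b,\mathcal G)}+\sqrt{F_i\,\Gamma_i(\varphi,\mathcal H)} .$$

*Proof.* Let the coin belong to round $s$ and edge $(u,v)$, and let $r$ be the last round of the block. We may assume $u\in A_{s-1}$, since otherwise $a^1=a^0$. Then $a^1=\max(a^0,c)$, where $c$ is the age of $y$ in the cascade that starts from $\{v\}$ at time $s$ and uses rounds $s+1,\dots,t$.

Define an *accelerated cascade* from $\{v\}$ in three stages.

1. Apply $J$ fresh rounds, where $J$ is independent and uniform on $\{0,\dots,m-1\}$.
2. For each of the rounds $s+1,\dots,r$, apply its copy $\omega'$ and then its copy $\omega''$. Call the resulting active set $T$.
3. Apply the actual rounds $r+1,\dots,t$.

Let $c'$ be the number of instants, including the initial one, at which $y$ is active in this cascade. Every open coin is open in one of its copies, so $c'\ge c$ for every value of $J$.

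The accelerated cascade uses independent rounds, and by (3) their number is $t-s+(r-s)+J\le t$. For a fixed $b\ge1$, the event $c'=b$ prescribes the exact number of rounds needed to reach $y$ from $v$. Different values of $J$ prescribe different numbers, all at most $t$. Hence
$$\mathbb P_i(c'\ge1\mid J)\le F_i,\qquad \mathbb P_i(c'=b)\le F_i/m. \tag{5}$$
If $\nabla_i\varphi>0$, then $a^0<a^1=c\le c'$. This leaves two cases.

*The case $c'=a^1$.* On the event $c'=b$, the equality $a^0=b$ forces $a^1=b$. So on this event $\nabla_i\mathbf 1_b=\mathbf 1[a^0<a^1=b]$. Moreover, $c'$ is a function of $\mathcal G_{i+1}$ and the independent randomness of stage 1. By Cauchy–Schwarz and (5),
$$\mathbb P_i(a^0<a^1=c'=b)=\mathbb E_i\big[\mathbf 1[c'=b]\;\mathbb E[\nabla_i\mathbf 1_b\mid\mathcal G_{i+1}]\big]\le\sqrt{\frac{F_i}{m}\,\Gamma_i(\mathbf 1_b,\mathcal G)} .$$
Multiplying by $\bar\varphi$ and summing over $1\le b\le\bar b$ gives the first term.

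*The case $c'>a^1$.* Let $g$ be the probability, given $T$, that $t-r$ independent rounds activate $y$ from $T$. By (5), $\mathbb E_ig^2\le\mathbb E_ig\le F_i$.

Condition on stage 1 and on all the randomness of rounds up to $r$. Let $A^1$ be the cascade from $S$ with coin $i$ open. For $s'=r+1,\dots,t$ in turn, reveal the coins of round $s'$ whose tails lie in $A^1_{s'-1}$. This determines both $a^1$ and $a^0$. We claim that the conditional probability of $c'>a^1$ is now at most $g$.

If $y\in T$, then $g=1$. Otherwise, $c'>a^1$ means that for some $\tau>r$ we have $y\notin A^1_\tau$, while there is a sequence $x_r\in T,\ x_{r+1},\dots,x_\tau=y$ that in each round stays put or crosses an open edge. No $x_{s'}$ lies in $A^1_{s'}$, or else $y\in A^1_\tau$. So the sequence uses only unrevealed coins, which are still independent with their original laws. Replacing the revealed coins by fresh ones shows that such a sequence exists with probability at most $g$. This proves the claim.

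Since $g$ is a function of $\mathcal H_{i+1}$ and stage 1,
$$\mathbb E_i[\nabla_i\varphi;\ c'>a^1]\le\mathbb E_i[g\,\nabla_i\varphi]=\mathbb E_i\big[g\;\mathbb E[\nabla_i\varphi\mid\mathcal H_{i+1}]\big]\le\sqrt{F_i\,\Gamma_i(\varphi,\mathcal H)} .\qquad\square$$

### 4.3 The Variance of a Cascade

**Theorem 1.** *For every HSCM, every $S$ and every $t$, $\operatorname{Var}R(S,t)\le76\,M\,\sigma(S,t)$.*

*Proof.* Fix $y$ and let $p=\mathbb Ef$. For a coin $i$ in a block with $m_j=m$, put
$$\alpha_i=\mathbb P_i(a^0=0,\ a^1>m),\qquad \alpha'_i=2\sum_{b=1}^m\sqrt{b/m}\;\Gamma_i(\mathbf 1_b,\mathcal G),\qquad \alpha''_i=\Gamma_i(f,\mathcal H).$$
Apply Lemma 2 with $\varphi=f$ and $\bar b=m$. Using $\alpha_i\le F_i$, and Cauchy–Schwarz with $\sum_{b\le m}b^{-1/2}\le2\sqrt m$, we get
$$\mathbb E_i\nabla_if\le\sqrt{F_i}\,\Big(\sqrt{\alpha_i}+\sqrt{\alpha'_i}+\sqrt{\alpha''_i}\Big). \tag{6}$$

We sum the three quantities over all coins. For the first, we claim that for each round $s$ and each $1\le b\le t$,
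$$\sum_{i\text{ in round }s}w_i\,\mathbb P(a^0<b\le a^1)\le\mathbb P(a=b). \tag{7}$$
Put $\tau=t+1-b$, so that $a\ge b$ means $y\in A_\tau$. If $s>\tau$, the left side is zero. Otherwise, let $B$ be the set of vertices from which rounds $s+1,\dots,\tau$ activate $y$.

The left side of (7) is the expected number of open coins of round $s$ whose closing would destroy the event $A_s\cap B\ne\emptyset$. There is at most one such coin, and there is none unless $A_s$ meets $B$ and $A_{s-1}$ does not. The rounds are identically distributed, so $\mathbb P(A_{s-1}\cap B\neq\emptyset)=\mathbb P(y\in A_{\tau-1})$. The left side is therefore at most $\mathbb P(y\in A_\tau)-\mathbb P(y\in A_{\tau-1})$, which proves (7).

At most $2m$ rounds have $m_j=m$. Averaging (7) over the integers $b\in(m/2,m]$ shows that these rounds contribute at most $4\,\mathbb P(m/2<a\le m)$ to $\sum_i\nu_i\mathbb E\alpha_i$. Summing over the powers of two $m$ gives
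$$\sum_i\nu_i\mathbb E\alpha_i\le4p .$$

By Lemma 1 and (4), the sum of $\nu_i\mathbb E\Gamma_i(\mathbf 1_b,\mathcal G)$ over one block is at most $2\,\mathbb P(a=b)$. There are at most two blocks for each $m$, so
$$\sum_i\nu_i\mathbb E\alpha'_i\le8\sum_{b\ge1}\mathbb P(a=b)\sum_{m=2^h\ge b}\sqrt{b/m}\le\frac{8p}{1-2^{-1/2}}\le28p .$$

Likewise, the sum of $\nu_i\mathbb E\alpha''_i$ over a block is at most twice the increase of $\mathbb E[(\mathbb E_if)^2]$ across that block. These increases telescope, so $\sum_i\nu_i\mathbb E\alpha''_i\le2p$.

Finally, we use (2), then (6) and (1) with Cauchy–Schwarz over $y$, and then Minkowski's inequality:
$$\operatorname{Var}R=\sum_i\nu_i\,\mathbb E\Big(\sum_y\mathbb E_i\nabla_if\Big)^2\le M\sum_y\big(2+\sqrt{28}+\sqrt2\big)^2p\le76M\sigma .\qquad\square$$

### 4.4 The Tails of a Cascade

**Theorem 2.** *Let $C=10^9$. For every HSCM, every $S$ and $t$, and every $|\theta|\le1/(CM)$,*
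$$\mathbb E\,e^{\theta(R-\sigma)}\le e^{CM\sigma\theta^2}.$$

*Proof.* For each target we build a submartingale $X$ whose drift pays for its own fluctuations as well as those of $\mathbb E_if$.

*Construction.* Let $\chi(x)=\sqrt x$ for $0\le x\le1$ and $\chi(x)=2-1/\sqrt x$ for $x\ge1$. This function is increasing and concave. Let $\kappa(x)=2x\chi'(x)=\min(\sqrt x,1/\sqrt x)$, with $\kappa(0)=0$. For block $j$ put $\ell=\ell_j=2^{j/2}$, so that $m_j\le\ell\le\sqrt2\,m_j$. Define
$$\chi_j(b)=\chi(b/\ell),\qquad\kappa_j(b)=\kappa(b/\ell),\qquad\varphi_j=f+\chi_j,\qquad\zeta_j(b)=\chi(\max(b/\ell,1))-1 .$$
Thus $0\le\varphi_j\le3$, and $0\le\zeta_j(b)\le1$ for all real $b$.

Let $L_i$ be the $\mathbb E_i$-expectation of $\zeta_j$ at the age obtained by closing all coins $h\ge i$ of the block. Put
$$X_i=27\,\mathbb E_i[2f-\chi_j]+\sum_{b\ge1}\kappa_j(b)\,\Psi_i(\mathbf 1_b,\mathcal G)+\Psi_i(\varphi_j,\mathcal H)+L_i. \tag{8}$$
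Then $X_i\ge0$. By (4), the final value of $X$ is at most $(54+1+9+1)f=65f$.

*Between blocks.* At the position between blocks $j$ and $j+1$, formula (8) gives one value for each block. We show that the later value is at least the earlier one.

Put $\rho=\mathbb E_i[\chi_j-\chi_{j+1}]$. Concavity gives
$$\chi(x)-\chi(x/\sqrt2)\ge(1-2^{-1/2})\,x\chi'(x)\ge\kappa(x)/7,$$
so $\mathbb E_i\kappa_j\le7\rho$. The first term of (8) rises by $27\rho$. By (4), the second falls by at most $\mathbb E_i\kappa_j\le7\rho$, and the third by at most $(\mathbb E_i\varphi_j)^2-(\mathbb E_i\varphi_{j+1})^2\le6\rho$.

Closing all of block $j+1$ leaves an age that stochastically dominates $a-\ell_{j+1}$. So the fourth term falls by at most $\mathbb E_i[\zeta_j(a)-\zeta_{j+1}(a-\ell_{j+1})]$. Write $x=a/\ell_j$. The integrand is nonpositive if $x\le1$. If $x>1$, it is at most
$$\max(x/\sqrt2-1,\,1)^{-1/2}\le(x/4)^{-1/2}=2\kappa(x).$$
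The fourth term therefore falls by at most $14\rho$. Since $7+6+14=27$, the value of $X$ does not decrease.

*Within a block.* We have $L_{i+1}-L_i=\omega_i\Lambda_i$, where $\Lambda_i$ is determined by the coins before $i$. Also $0\le\Lambda_i\le F_i$, because opening the coin matters only if its head then reaches $y$. Put
$$\Gamma'_i=\sum_b\kappa_j(b)\,\Gamma_i(\mathbf 1_b,\mathcal G),\qquad D_i=\Gamma'_i+\Gamma_i(\varphi_j,\mathcal H)+\Lambda_i,\qquad\Delta_i=\mathbb E_i\nabla_i\varphi_j .$$
By Lemma 1,
$$X_{i+1}-X_i=(\omega_i-w_i)\xi_i+\mu_i,\qquad\mu_i\ge\nu_iD_i/2, \tag{9}$$
where $\xi_i$ and $\mu_i$ are determined by the coins before $i$. We will show that
$$\Delta_i\le\min\big(3F_i,\ 20\sqrt{F_iD_i}\big), \tag{10}$$
$$|\xi_i|+\mathbb E_i\nabla_if\le\min\big(185F_i,\ 1225\sqrt{F_iD_i}\big). \tag{11}$$

*Proof of (10).* The first bound follows from (2). For the second, note that $\sum_{1\le b\le4\ell}1/\kappa_j(b)\le2\ell+8\ell\le16m_j$. Lemma 2 and Cauchy–Schwarz give
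$$\mathbb E_i[\nabla_i\varphi_j;\ a^1\le4\ell]\le12\sqrt{F_i\Gamma'_i}+\sqrt{F_i\,\Gamma_i(\varphi_j,\mathcal H)} .$$

For larger ages, let $\eta(b)=\chi(\max(b/\ell,2))$. If $a^1>4\ell$, then $\nabla_i\varphi_j\le15\nabla_i\eta$. Indeed, the two differences are equal when $a^0\ge2\ell$, and otherwise $\nabla_i\eta\ge\chi(4)-\chi(2)>1/5$.

We claim that $\mathbb E_i\nabla_i\eta\le\Lambda_i$. Take $s,r,u,v$ as in Lemma 2. We may assume $u\in A_{s-1}$ and $y\notin A_{s-1}$, since otherwise $\nabla_i\eta=0$. Let $A^0_s$ be the active set at time $s$ with coin $i$ closed. Let $\bar A\subseteq A^0_s$ be this set when the later coins of round $s$ are closed too.

In one independent sequence of rounds, let $d(W)$ be the number of rounds needed to activate $y$ from the set $W$. Define nonincreasing functions by $Q_\eta(d)=\eta(t+1-s-d)$ for $d\ge0$, by $Q_\zeta(d)=\zeta_j(t+1-r-d)$ for $d\ge1$, and by $Q_\zeta(0)=\zeta_j(t+1-s)$. Then
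$$\mathbb E_i\nabla_i\eta=\mathbb E_i\big(Q_\eta(d(\{v\}))-Q_\eta(d(A^0_s))\big)_+,\qquad\Lambda_i=\mathbb E_i\big(Q_\zeta(d(\{v\}))-Q_\zeta(d(\bar A))\big)_+ .$$
Since $0\le r-s\le\ell$ and $\chi'$ is decreasing, $\eta'(z)\le\zeta_j'(z-(r-s))$ for almost every $z$. So each decrement of $Q_\zeta$ is at least the corresponding decrement of $Q_\eta$. Together with $d(\bar A)\ge d(A^0_s)$, this proves the claim.

The ages above $4\ell$ thus contribute at most $15\Lambda_i\le15\sqrt{F_i\Lambda_i}$. As $12^2+1+15^2<20^2$, inequality (10) follows.

*Proof of (11).* We have $\mathbb E_i\nabla_if\le\Delta_i$. The first term of (8) contributes at most $54\Delta_i$ to $|\xi_i|$. In the notation of Lemma 1, the third contributes $\mathbb E_i[U_1^2-U_0^2]\le6\Delta_i$, since $0\le U_0\le U_1\le3$. The fourth contributes $\Lambda_i\le\min(F_i,\sqrt{F_iD_i})$.

The second term contributes $\big|\mathbb E_i[\|\mathbf U_1\|^2-\|\mathbf U_0\|^2]\big|$, where
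$$\mathbf U_x=\Big(\sqrt{\kappa_j(b)}\;\mathbb P(a^x=b\mid\mathcal G_{i+1})\Big)_{b\ge1}$$
has Euclidean norm at most 1. The two vectors agree unless the accelerated cascade with $J=0$ reaches $y$. By (5), this event has probability at most $F_i$. Since $\mathbb E_i\|\mathbf U_1-\mathbf U_0\|^2=\Gamma'_i$, the contribution is at most $\min(F_i,2\sqrt{F_i\Gamma'_i})$. Adding these bounds and using (10) gives (11).

*Summing over targets.* Let $K=2\cdot1225^2$. Take $|\lambda|\le1/(KM)$ and put $\beta=KM\lambda^2\le|\lambda|$. Let $z_i=\sum_y(\lambda\,\mathbb E_i\nabla_if-\beta\xi_i)$. By (11), (1) and Cauchy–Schwarz,
$$|z_i|\le185|\lambda|M\le1,\qquad z_i^2\le\frac\beta2\sum_yD_i .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (9),
$$\mathbb E_i\,e^{(\omega_i-w_i)z_i}\le e^{\nu_iz_i^2}\le e^{\beta\sum_y\mu_i}.$$
Therefore $\exp(\lambda\mathbb E_iR-\beta\sum_yX_i)$ is a supermartingale, including across the boundaries of blocks. Since $\sum_yX_i$ starts nonnegative and ends at most $65R$,
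$$\mathbb E\,e^{(\lambda-65KM\lambda^2)R}\le e^{\lambda\sigma}.$$

Note that $260K<C$. Given $|\theta|\le1/(CM)$, choose $\lambda=\theta+260KM\theta^2$. Then $|\lambda|\le2|\theta|\le1/(KM)$ and $\lambda-65KM\lambda^2\ge\theta$. As $R\ge0$, we obtain $\mathbb Ee^{\theta R}\le e^{\theta\sigma+CM\sigma\theta^2}$. $\square$

### 4.5 The Accuracy of the Greedy Algorithm

**Theorem 3.** *Let $0<\epsilon,\delta<1$, and let $\hat\sigma(S)$ be the average of $R(S,t)$ over*
$$N\ge4C\,\frac{M}{\mathrm{OPT}}\cdot\frac{k\ln(en/k)+\ln(2/\delta)}{\epsilon^2}$$
*simulations of an HSCM. Then $\hat\sigma$ solves the Influence Estimation Problem. With probability at least $1-\delta$, the greedy algorithm run on $\hat\sigma$ returns $k$ vertices of influence at least $(1-1/e-2\epsilon)\mathrm{OPT}$, and every maximizer of $\hat\sigma$ over $|S|\le k$ has influence at least $(1-2\epsilon)\mathrm{OPT}$.*

*Proof.* Fix $S$ with $|S|\le k$, so that $\sigma(S,t)\le\mathrm{OPT}$. Theorem 2 with $\theta=\pm\epsilon/(2CM)$ and Markov's inequality give
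$$\mathbb P\big(|\hat\sigma(S)-\sigma(S,t)|>\epsilon\,\mathrm{OPT}\big)\le2\exp\Big(-\frac{N\epsilon^2\,\mathrm{OPT}}{4CM}\Big).$$
A union bound over the at most $(en/k)^k$ sets proves the first statement.

In each simulation the cascade from $S$ is the union of the cascades from its members. So $\hat\sigma$ is nonnegative, monotone and submodular. For such functions the greedy algorithm attains at least $1-1/e$ of the maximum over sets of size $k$ [NWF78]. Passing from $\sigma$ to $\hat\sigma$ and back costs at most $2\epsilon\,\mathrm{OPT}$. $\square$

Since $M\le\mathrm{OPT}$, one can choose $N$ from $n,k,\epsilon,\delta$ alone.

## 5 Examples

### 5.1 Networks That Require This Many Simulations

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $t\ge2$, $n\ge200k$, $0<\epsilon\le1/300$ and $0<\delta\le1/4$. Consider a procedure that is given the graph and all the coins of $N$ simulations, but not the weights.*

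1. *If it solves the Influence Estimation Problem for every HSCM on $n$ vertices, then $N\ge c_0\epsilon^{-2}(k\ln(en/k)+\ln(1/\delta))$.*
2. *If $k=1$ and, for every such HSCM, it finds a vertex of influence at least $(1-\epsilon)M$ with probability at least $1-\delta$, then $N\ge c_0\epsilon^{-2}\ln(n/\delta)$.*

*Proof.* Take $k$ groups of $g=\lfloor n/(2k)\rfloor\ge100$ *sources*, each source having one outgoing edge. A *transversal* contains one source from each group. Put $q=1/(4kt)$ and $\gamma=300\epsilon\le1$. The edges leaving a hidden transversal $H$ have weight $q(1+\gamma)$, and the other source edges have weight $q$.

We first show that either procedure finds, with probability at least $1-\delta$, a transversal that agrees with $H$ in more than $k/2$ groups.

For part 1, point all source edges at one hub. Join the hub by edges of weight 1 to the remaining $n'\ge n/4$ vertices. Write $w_u$ for the weight of the edge leaving the source $u$. A transversal $T$ has influence
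$$k+h_t(T)+n'h_{t-1}(T),\qquad\text{where } h_s(T)=1-\prod_{u\in T}(1-w_u)^s .$$
While all source weights are at most $2q$, each partial derivative of $h_{t-1}(T)$ is at least $(t-1)(1-2kqt)\ge t/4$. So if $|T\cap H|\le k/2$, then
$$\sigma(H,t)-\sigma(T,t)\ge\frac n4\cdot\frac k2\cdot q\gamma\cdot\frac t4=\frac{\gamma n}{128}>2\epsilon\,\mathrm{OPT}.$$
A transversal maximizing $\hat\sigma$ therefore has the required agreement.

For part 2, point each source edge at its own private vertex. Then $M\le2$, and the hidden source exceeds every other vertex in influence by at least $q\gamma t/2=\gamma/8>2\epsilon$. So the procedure must return it.

It remains to bound $N$. Let $P_H$ be the law of the simulations, and let $P_0$ be their law when all source edges have weight $q$. The Kullback–Leibler divergence between coins of biases $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. Hence
$$\mathrm{KL}(P_H\|P_0)\le N\gamma^2/3,\qquad\mathrm{KL}(P_H\|P_{H'})\le2N\gamma^2/3 .$$

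Choose $H$ uniformly. If the data came from $P_0$, the required agreement would have probability $\pi\le2^kg^{-k/2}$. With data from $P_H$ it has probability at least $3/4$. By the data processing inequality,
$$\frac{N\gamma^2}3\ge\frac34\ln\frac1\pi-\ln2\ge\frac k8\ln\frac g4 .$$

The procedure also distinguishes two disjoint transversals, with error at most $\delta$ under each. The Bretagnolle–Huber inequality [Tsy09, Lemma 2.6] says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2N\gamma^2/3\ge\ln(1/(4\delta))$. The two lower bounds on $N$ together prove the theorem. $\square$

### 5.2 Transitive Networks

Because our constants do not depend on $t$, they survive the passage to continuous time.

**Corollary 1.** *Give the edges of a countable directed graph independent exponential lengths. Suppose that the rates are invariant under a vertex-transitive group of automorphisms, and that the total rate leaving a vertex is finite. Let $Z$ be the number of vertices reachable from a given vertex by a path of length at most $\tau$. Then, for all $\tau>0$ and $x>0$,*
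$$\mathbb EZ^2\le77(\mathbb EZ)^2,\qquad\mathbb P\big(Z\ge\tfrac12\mathbb EZ\big)\ge\tfrac1{308},\qquad\mathbb P(Z\ge x\,\mathbb EZ)\le e^{(2-x)/C}.$$

*Proof.* Comparison with a Yule process shows that $\mathbb EZ<\infty$. Restrict to a finite subgraph, and round each length up to a multiple of $\tau/2^h$. The rounded lengths are geometric, so this gives an HSCM with $t=2^h$. By transitivity, its $M$ and $\sigma$ are at most $\mathbb EZ$.

As the subgraph and $h$ grow, the cascade size increases almost surely to $Z$. Apply monotone convergence to Theorem 1, and to Theorem 2 with $\theta=1/(C\,\mathbb EZ)$. The Paley–Zygmund and Markov inequalities finish the proof. $\square$

On the complete graph with rates $1/n$, the variable $Z$ tends to a geometric variable of mean $e^\tau$ as $n\to\infty$. So neither the order of the variance nor the exponential form of the tail can be improved. For Bernoulli percolation, Hutchcroft [Hut22] proves the related fact that expected and almost sure growth rates agree on infinite clusters. Corollary 1 compares the size of a first passage ball with its mean at every radius, with constants that do not depend on the graph.

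## 6 Future Work

### 6.1 The Best Constant

The complete graph shows that the best constant in Theorem 1 is at least 1, and we have proved that it is at most 76. A much smaller constant in Theorem 2 would make Theorem 3 useful for choosing sample sizes in practice.

### 6.2 Selecting Several Seeds

Theorems 3 and 4 determine the order of the number of simulations needed for estimation, and for selection when $k=1$. Selecting $k$ good seeds may be easier than estimating the influence of all sets of size $k$. We do not know whether the factor $k$ is necessary for that task.
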